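# On the Number of Bases Visited in Projecting onto a Finitely Generated Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Ujvári's algorithm projects a point onto the cone generated by $n$ vectors of rank $r$, and solves one $r$-dimensional linear complementarity problem for each basis it visits. We show that it visits at most $\binom{n-1}{r-1}+1$ bases. For $n-r=o(n^{1/3})$ we construct inputs and starting bases for which it visits all but a vanishing fraction of the $\binom nr$ sets of $r$ generators. For all $2\le r<n$, the upper bound is attained within a factor $22^{\min\{r-1,n-r\}}$, whichever rule selects the leaving vector among those with zero coefficient.

**Keywords:** projection map, finitely generated cone, linear complementarity problem, worst-case complexity

## 1 Introduction

Finiteness of an exchange algorithm is usually proved by showing that no basis is repeated. One expects the resulting bound, the number of all bases, to be very generous. In this paper we show that for the projection algorithm of Ujvári [11] it can be asymptotically exact.

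Let $A$ be an $m$ by $n$ real matrix with columns $a_1,\dots,a_n$ and rank $r$, where $2\le r<n$. We call $k:=n-r$ the *corank*. A *basis* is a set $B$ of $r$ indices whose columns are linearly independent, and the $k$ indices outside $B$ are its *holes*.

Fix $y\in\mathcal R^m$. For each basis $B$ there is a unique $x\in\mathcal R^n$ such that, with $z:=A^T(Ax-y)$,

$$x_j=0\quad(j\notin B),\qquad x_i\ge0,\ \ z_i\ge0,\ \ x_iz_i=0\quad(i\in B).\tag{1}$$

This is the linear complementarity problem $LCP(B)$. The vector $Ax$ is the projection of $y$ onto the cone generated by the columns in $B$.

Algorithm 1 of [11], below simply *the algorithm*, starts from any basis and repeats the following step. It solves $LCP(B)$, and stops if $z\ge0$. Otherwise it replaces $B$ by $B\cup\{j\}\setminus\{i\}$, where

- the *entering* index $j$ minimizes $z_j$;
- the *leaving* index $i$ maximizes $z_i$ among those $i\in B$ for which the new set is a basis.

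The leaving index satisfies $z_i>0$, hence $x_i=0$, and $\|Ax-y\|$ strictly decreases ([11], Lemma 3.2 and Proposition 3.3). The first open problem of [11] asks how many of the problems $LCP(B)$ have to be solved. Let $N(n,r)$ denote the maximum of this number over all $A$, $y$, starting bases and ways of breaking ties.

Exponential examples are known for related methods. Murty [9] gave them for complementary pivoting, using triangular matrices, and Fathi [4] gave symmetric positive definite ones. De Loera, Haddock and Rademacher [2] gave the first for a variant of Wolfe's method.

The closest result is due to Disser and Mosis [3]. They encode any bounded nondegenerate linear program as a nearest point problem on which Wolfe's method follows the simplex method, so that examples such as that of Klee and Minty [7] carry over. Their device also applies to the algorithm studied here, so exponential behaviour alone would be no surprise. However, an encoding of corank $k$ comes from a polytope of dimension at most $k+1$ with at most $n$ facets. By the upper bound theorem [8], such a polytope has $O(n^{\lceil k/2\rceil})$ vertices for fixed $k$. We will see that the worst case of the algorithm is $(1+o(1))\,n^k/k!$.

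Our main result is the following.

**Theorem 1.1.** *Let $2\le r<n$ and $k=n-r$.*

a) *We have*
$$N(n,r)\le\binom{n-1}{r-1}+1=\Big(1-\frac kn\Big)\binom nr+1 .$$

b) *If $n>64k$, then there exist an $r$ by $n$ matrix $A$ with any $r$ columns linearly independent, a vector $y$ and a starting basis such that, however ties are broken, the algorithm visits at least*
$$\Big(1-8\sqrt{k/n}\Big)^k\binom nr$$
*bases. In particular, $N(n,r)=(1-o(1))\binom nr$ if $k=o(n^{1/3})$.*

c) *For the same $A$ and $y$, if ties are broken by least index and the starting basis is uniformly random, then the expected number of visited bases is at least $\frac12\big(1-8\sqrt{k/n}\big)^{2k}\binom nr$.*

Section 2 contains the proof. Section 3 gives a weaker lower bound, valid for all $2\le r<n$ and for other choices of the leaving index. Section 4 concerns the size and the normalization of the data.

## 2 Proof of the main theorem

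We first show that a triangular complementarity system can be imitated by a projection problem. Then we design a system whose holes move like the digits of a counter.

Let $b(\zeta)=b(0)+W\zeta$ be an affine map of $\mathcal R^r$, where $b(0)\ge0$ and $W$ is strictly lower triangular. For $D\subseteq\{1,\dots,r\}$ define $\zeta=\zeta^D$ coordinate by coordinate:

$$\zeta_j:=\begin{cases}-b_j(\zeta),&\text{if } j\in D\text{ or }b_j(\zeta)<0,\\ 0,&\text{otherwise.}\end{cases}\tag{2}$$

We call $D$ *regular* if $|D|=k$ and no coordinate of $b(\zeta^D)$ is zero.

**Lemma 2.1.** *Let $s_1,\dots,s_r>0$. There exist an $r$ by $n$ matrix $A$ with any $r$ columns linearly independent, and a vector $y$, with the following property. For every regular $D$, the basis with hole set $D$ satisfies*
$$|z_j-s_j\zeta^D_j|<\tfrac14\quad(j\le r),\qquad |z_j|<\tfrac14\quad(j>r).$$

*Proof.* For $\varepsilon>0$ let
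$$L:=I+W,\quad \Delta:=\mathrm{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^r),\quad A_0:=\Delta L^{-1},\quad y:=A_0b(0).$$
The matrix $L_\varepsilon:=L\Delta^{-2}L^T\Delta^2$ satisfies $A_0^TA_0L_\varepsilon=\Delta^2$. The $(i,j)$ entry of $\Delta^{-2}L^T\Delta^2$ is $\varepsilon^{2(j-i)}L_{ji}$, so $L_\varepsilon\to L$ as $\varepsilon\to0$.

Let $D$ be regular, and let $Z\supseteq D$ be the support of $\zeta^D$. By (2), the vector $b(0)+L\zeta^D$ vanishes on $Z$ and is positive elsewhere, and $\zeta^D$ is positive on $Z\setminus D$. The first nonzero coordinate of $\zeta^D$ has the form $-b_j(0)$, so it is negative.

The principal submatrices of $L$ are invertible. Hence, for small $\varepsilon$, there is a unique $\zeta^\varepsilon$ supported on $Z$ such that $\xi:=b(0)+L_\varepsilon\zeta^\varepsilon$ vanishes on $Z$. Moreover $\zeta^\varepsilon\to\zeta^D$, so the strict signs just listed persist. Also
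$$A_0^T(A_0\xi-y)=\Delta^2\zeta^\varepsilon .$$
Fix $\varepsilon$ small enough for all regular $D$. For $j\le r$ let $a_j$ be the $j$-th column of $A_0$ multiplied by $s_j\varepsilon^{-2j}$. Putting $x_j:=\varepsilon^{2j}\xi_j/s_j$, we get $z_j=s_j\zeta_j^\varepsilon$.

The remaining columns are
$$a_{r+l}:=-\sum_{j=1}^r(l\tau)^ja_j\qquad(1\le l\le k),$$
and we put $x_{r+l}:=0$. For small $\tau>0$, the number $z_{r+l}=-\sum_j(l\tau)^jz_j$ lies in $(0,\frac14)$, because the first nonzero $z_j$ is negative. Thus $x$ satisfies (1).

Finally, by Descartes' rule of signs, every square submatrix of the matrix $((l\tau)^j)$ is invertible. Therefore any $r$ columns of $A$ are linearly independent. $\square$

We now specify the system. Let $p\ge2$ and $w\ge3$ be integers with $p(w+3)+2k\le r$. The indices $1,\dots,r$ are divided, in this order, into $p$ *blocks*, two *reservoirs* $R_0,R_1$ of size $k$ each, and possibly some unused indices. Block $\beta$ consists of the *track* $t_{\beta,1},\dots,t_{\beta,w+1}$, followed by two *gates* $g_{\beta,0},g_{\beta,1}$. The subscript $c$ in $g_{\beta,c}$ and $R_c$ is read modulo 2.

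Let $\eta>0$ be small, and put $\eta_\beta:=\eta^{p+1-\beta}$. Writing indices in brackets, we define

$$\begin{aligned}
b[t_{\beta,1}]&:=1+4\zeta[g_{\beta-1,0}]+4\zeta[g_{\beta-1,1}]&&(\beta>1),\\
b[t_{\beta,i+1}]&:=1+4\zeta[t_{\beta,i}]&&(1\le i\le w),\\
b[g_{\beta,c}]&:=1+(1+\eta_\beta)\sum_{i\equiv c\ (\mathrm{mod}\ 2)}\zeta[t_{\beta,i}],\\
b[j]&:=\frac12\sum_{\beta=1}^p\sum_{i=1}^{w+1}(-1)^{c+i}\,10^\beta\,\zeta[t_{\beta,i}]&&(j\in R_c).
\end{aligned}$$

For $t_{1,1}$ and the unused indices let $b[j]:=1$. The scale factors are
$$s[t_{\beta,i}]:=10^\beta\ \ (i\le w),\qquad s[t_{\beta,w+1}]:=\eta,\qquad s[g_{\beta,c}]:=\frac{5\cdot10^\beta}{2\eta_\beta},$$
and $s[j]:=1$ otherwise. We run the algorithm on the data supplied by Lemma 2.1, and describe each basis by its hole set.

Informally, a hole on a track advances only after all later holes have been collected. One of them is put on a gate and the others in a reservoir. The advance releases them, and they start again from the next block.

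A *stem* is a possibly empty set $H$ of indices $t_{\beta,i}$ with $i\le w$, at most one from each block. A gate is *open* with respect to $H$ unless it equals $g_{\beta,i}$ for some $t_{\beta,i}\in H$. A $k$-element set is *$(H,\beta)$-loaded* if it has the form $H\cup\{g\}\cup Q$, where

- $H$ is a stem contained in the first $\beta$ blocks;
- $g$ is an open gate of block $\beta$;
- $Q$ is a possibly empty subset of one reservoir.

The next lemma describes single steps.

**Lemma 2.2.** *For sufficiently small $\eta$ the following hold.*

a) *Let the hole set $D$ contain a stem $H$ with last element $t=t_{\beta,i}$. Suppose that each element of $D\setminus H$ is $t_{\beta,i+1}$, or $g_{\beta,i}$, or a gate of block $p$, or an element of a reservoir. Then the entering index belongs to the first nonempty class among*
$$\{\text{open gates in }D\},\qquad D\cap R_{i+1},\qquad\{t\}.$$
*The leaving index belongs to the first class not contained in $D$ among*
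$$\{t_{\beta,i+1}\}\ \ (\text{omitted if }i=w),\qquad\{g_{\beta,i}\},\qquad R_i .$$

b) *If the hole set is $(H,\beta)$-loaded and $\beta<p$, then its gate enters and $t_{\beta+1,1}$ leaves.*

*Proof.* All limits are taken as $\eta\to0$.

a) We evaluate (2) block by block. When block $\lambda$ is reached, the gates of the previous block have $\zeta=O(\eta_{\lambda-1})$, as the computation below confirms inductively. Hence $b[t_{\lambda,1}]=1+o(\eta_\lambda)$.

If block $\lambda$ does not meet $H$, then $\zeta$ vanishes on its track, and $b\to1$ on the whole block.

If $t_{\lambda,a}\in H$, then
$$\zeta[t_{\lambda,a}]=-1+o(\eta_\lambda),\qquad \zeta[t_{\lambda,a+1}]\to3,$$
whether or not $t_{\lambda,a+1}$ is a hole. On the rest of the track $b$ tends to $1$ or $13$, and $\zeta=0$. Consequently
$$b[g_{\lambda,a}]=-\eta_\lambda(1+o(1)),\qquad b[g_{\lambda,a+1}]\to4 .$$
So a gate of block $\lambda$ that is not open has $\zeta=\eta_\lambda(1+o(1))$. An open gate has $\zeta=0$ unless it is a hole, in which case $\zeta$ tends to $-1$ or $-4$. The latter happens only in block $p$, which completes the induction.

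For $j\in R_c$ we obtain
$$b[j]\to-2\sum_{t_{\lambda,a}\in H}(-1)^{c+a}10^\lambda .$$
The terms with $\lambda<\beta$ contribute at most $\frac29\cdot10^\beta$ in absolute value. Thus $D$ is regular, and the limits of $10^{-\beta}s_j\zeta_j$ are as follows.

| index $j$ | limit |
|---|---|
| an open gate in $D$ | $-\infty$ |
| in $D\cap R_{i+1}$ | in $[-20/9,\,-16/9]$ |
| $t$ | $-1$ |
| $t_{\beta,i+1}$, if $i<w$ | $3$ |
| $g_{\beta,i}$ | $5/2$ |
| in $R_i$ | in $[16/9,\,20/9]$ |
| any other | in $[-1/10,\,3/10]$ |

After multiplication by $10^\beta$, different rows are more than $2$ apart. By Lemma 2.1 the numbers $z_j$ are ordered in the same way, with the indices $j>r$ falling in the last row. Any $r$ indices form a basis, and $R_i\not\subseteq D$ because $|R_i|=k$ and $t\in D$. The statement follows.

b) The computation is the same up to and including block $\beta$. The gate $g$ of the loaded set has $\zeta[g]\to-1$ or $-4$, so $s[g]\zeta[g]\to-\infty$. Hence $\zeta[t_{\beta+1,1}]$ tends to some $\omega\in\{3,15\}$. All later indices of the blocks have $b\ge1$ and $\zeta=0$.

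On the reservoirs, the limit of $10^{-\beta-1}|b[j]|$ is within $\frac29$ of $\omega/2$, so the set is regular. On the first $\beta$ blocks, apart from $g$, the limits of $|s_j\zeta_j|$ are at most $3\cdot10^\beta$. Therefore $g$ gives the smallest $z_j$, and $t_{\beta+1,1}$ gives the largest. $\square$

Let $H\cup\{t\}$ be a stem with last element $t=t_{\beta,i}\notin H$. We call a hole set *ready at $(H,t)$* if it equals $H\cup\{t\}\cup Q$ with $Q\subseteq R_{i+1}$, or if it is $(H\cup\{t\},p)$-loaded.

**Lemma 2.3.** *Let $q:=k-|H|$. From a set ready at $(H,t_{\beta,i})$ the algorithm reaches*

- *the set $H\cup\{t_{\beta,i+1}\}$, if $i<w$ and $q=1$;*
- *an $(H\cup\{t_{\beta,i+1}\},\beta)$-loaded set, if $i<w$ and $q>1$;*
- *an $(H,\beta)$-loaded set, if $i=w$.*

*Proof.* Part a) of Lemma 2.2 applies to every step up to and including the one in which $t_{\beta,i}$ enters. The open gate enters first, if there is one among the holes. It is followed by the holes in $R_{i+1}$, and then by $t_{\beta,i}$.

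If initially there is no hole in $R_i$, this makes $q$ steps. The leaving indices are the first $q$ terms of a list consisting of $t_{\beta,i+1}$ (if $i<w$), then $g_{\beta,i}$, then elements of $R_i$.

Otherwise the initial set is loaded and has $q-2$ holes in $R_i$. These remain holes, and two steps are made. For $i<w$ the leaving indices are $t_{\beta,i+1}$ and $g_{\beta,i}$. For $i=w$ they are $g_{\beta,i}$ and an element of $R_i$.

In each case the result has the stated form, since $g_{\beta,i}$ is open with respect to the new stem. $\square$

**Proposition 2.1.** *Let $q:=k-|H|$. From an $(H,\beta)$-loaded set the algorithm reaches an $(H,p)$-loaded set, and on the way it visits every set*
$$H\cup\{t_{\beta_1,i_1},\dots,t_{\beta_q,i_q}\},\qquad\beta<\beta_1<\dots<\beta_q\le p,\quad 3\le i_1,\dots,i_q\le w.\tag{3}$$

*Proof.* We use downward induction on $\beta$. For $\beta=p$ there is nothing to prove, as $q\ge1$. Let $\beta<p$, and write $t_i:=t_{\beta+1,i}$.

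By part b) of Lemma 2.2 the next hole set is $H\cup\{t_1\}\cup Q$, with $Q$ in one reservoir. If $Q\subseteq R_0$, this set is ready at $(H,t_1)$. Otherwise, by part a), $t_1$ enters and $t_2$ leaves, and the new set is ready at $(H,t_2)$.

Suppose that the current set is ready at $(H,t_i)$ with $i<w$, and apply Lemma 2.3. If $q=1$, we reach $H\cup\{t_{i+1}\}$. If $q>1$, we reach an $(H\cup\{t_{i+1}\},\beta+1)$-loaded set, and then, by induction, an $(H\cup\{t_{i+1}\},p)$-loaded set. In both cases we arrive at a set ready at $(H,t_{i+1})$, having visited all sets (3) with $\beta_1=\beta+1$ and $i_1=i+1$.

Repeating this, we visit all sets (3) with $\beta_1=\beta+1$ and arrive at a set ready at $(H,t_w)$. Lemma 2.3 now leads to an $(H,\beta+1)$-loaded set, and the induction hypothesis gives the rest. $\square$

*Proof of part a) in Theorem 1.1:* We use the following theorem of Frankl [5] and Kalai [6]. If $X_1,\dots,X_M$ are $a$-element sets and $Y_1,\dots,Y_M$ are $a'$-element sets, with $X_u\cap Y_u=\emptyset$ for all $u$ and $X_u\cap Y_v\ne\emptyset$ for $u<v$, then $M\le\binom{a+a'}{a}$.

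Let $B_1,\dots,B_{M+1}$ be a run. Let $X_u$ be the hole set of $B_u$, and let $Y_u$ be $B_u$ without its leaving index. The point computed at $B_v$ lies in the cone generated by the columns in $Y_v$. For $u<v$ this point is strictly closer to $y$ than the cone of $B_u$ is, so $Y_v\not\subseteq B_u$. The theorem applies with $a=k$ and $a'=r-1$.

*Proof of part b) in Theorem 1.1:* Start from an $(\emptyset,1)$-loaded set. By Proposition 2.1 the number of visited bases is at least $\binom{p-1}{k}(w-2)^k$.

Put $\rho:=\sqrt{k/n}<\frac18$, and choose
$$v:=\lceil1/\rho\rceil,\qquad w:=v-3,\qquad p:=\lfloor(n-3k)/v\rfloor .$$
Then $p(w+3)+2k\le r$ and $w\ge6$. Furthermore,
$$(p-k)v\ge n-3k-2kv\ge n(1-2\rho-5\rho^2)\ge n(1-3\rho),\qquad w-2\ge v(1-5\rho).$$
In particular $p>k$, and
$$\binom{p-1}{k}(w-2)^k\ge\frac{\big((p-k)(w-2)\big)^k}{k!}\ge(1-8\rho)^k\frac{n^k}{k!}\ge(1-8\rho)^k\binom nr .$$
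The last assertion follows from $(1-8\rho)^k\ge1-8k^{3/2}n^{-1/2}$.

*Proof of part c) in Theorem 1.1:* With this tie-breaking each basis determines its successor. If the run in part b) has $M$ bases, then the runs started at these bases have lengths $M,M-1,\dots,1$. So the expectation is at least $M^2/\big(2\binom nr\big)$. $\square$

A small example shows that part a) is exact for $k=1$. In $\mathcal R^{n-1}$ let $a_j:=e_j-e_{j-1}$, where $e_0=e_n=0$. Let $y_i:=3^{-i}$ for $i<n$, and put $y_n:=0$. If the hole is $d<n$, then $x_j=y_j+\dots+y_{d-1}$ for $j<d$, and $x_j=0$ otherwise. We get $z_d=-y_d$, while $z_j=y_{j-1}-y_j$ is positive and decreasing for $j>d$. Thus the hole moves from $d$ to $d+1$, and the run started at $d=1$ visits all $n$ bases.

## 3 Other rules for the leaving vector

Given the entering index $j$, call $i\in B$ *removable* if $x_i=0$ and $B\cup\{j\}\setminus\{i\}$ is a basis. Any removable index could leave: the new cone contains $Ax$ and $a_j$, so the distance still decreases. In this section we keep the entering rule and construct long runs in which only one index is removable at each step.

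We will use the penalty device of Disser and Mosis [3], adapted to cones. The one addition is that the matrix $C$ below may have several rows. The extra rows lower the corank without affecting the limit.

**Lemma 3.1.** *Let $E$ be a $d$ by $n$ matrix, let $C$ be a matrix with $n$ columns and first row $c^T$, and let*
$$A:=\begin{pmatrix}E\\ \varepsilon C\end{pmatrix},\qquad y:=\begin{pmatrix}u\\-e_1\end{pmatrix}.$$
*Let $S$ be a set of $d$ indices such that $E_S$ is invertible and $E_S^{-1}u>0$. Let $\bar c=c-E^T\bar\pi$ be the reduced cost vector, determined by $\bar c_S=0$. Suppose that $B\supseteq S$ is a basis of $A$ and that $\bar c_i>0$ for $i\in B\setminus S$. Then, for small $\varepsilon>0$, the solution of $LCP(B)$ has support $S$, and $z/\varepsilon\to\bar c$ as $\varepsilon\to0$.*

*Proof.* For $x$ supported on $S$, consider the square linear system
$$Ex+\varepsilon\pi=u,\qquad(c-E^T\pi+\varepsilon C^TCx)_S=0$$
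in $(x_S,\pi)$. It is nonsingular at $\varepsilon=0$, so its solution tends to $(E_S^{-1}u,\bar\pi)$. For this solution $z=\varepsilon(c-E^T\pi+\varepsilon C^TCx)$, and (1) holds for small $\varepsilon$. $\square$

Multiplying a column $a_j$ by a positive number multiplies $z_j$ by that number, and changes neither the bases nor the supports.

The linear program behind the first example is a deformed product of polygons, in the spirit of [7] and [1].

**Proposition 3.1.** *Let $k\ge1$ and $w\ge2$. There is an input with $n=k(w+2)$, $r=k(w+1)$ and exactly $w^k$ bases for which, from a suitable basis, the algorithm makes at least $(w-1)^k$ initial steps with a unique entering and a unique removable index.*

*Proof.* The variables are $x_{\ell,j}$, where $1\le\ell\le k$ and $0\le j\le w+1$. Those with the same $\ell$ form a *group*. Let $\delta:=1/(4w)$, and define the linear forms
$$f_{\ell,0}:=x_{\ell,0},\qquad f_{\ell,v}:=x_{\ell,v}-x_{\ell,v+1}\ \ (0<v<w),\qquad f_{\ell,w}:=-x_{\ell,w+1},$$
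$$\alpha_{k+1}:=0,\qquad\alpha_\ell:=f_{\ell,0}+\delta\alpha_{\ell+1}.$$
Let $Ex=u$ consist of the $kw$ equations
$$\alpha_\ell=f_{\ell,v}+v+(-1)^v\delta\alpha_{\ell+1}\qquad(1\le\ell\le k,\ 1\le v\le w).\tag{4}$$
For $v=0$, equation (4) holds by definition. Let the rows of $C$ be $-\alpha_1,\dots,-\alpha_k$.

We have $Ax=0$ exactly when all $f_{\ell,v}$ vanish. So the kernel of $A$ is spanned by the indicator vectors of the $k$ sets $\{(\ell,1),\dots,(\ell,w)\}$. Hence the bases are obtained by choosing one hole $(\ell,h_\ell)$, $1\le h_\ell\le w$, in each group.

Given such a basis, define recursively
$$\sigma_1:=1,\qquad v_\ell:=\min\{h_\ell,h_\ell+\sigma_\ell\},\qquad\sigma_{\ell+1}:=(-1)^{v_\ell}\sigma_\ell .$$
Let $S$ consist of all indices except $(\ell,h_\ell)$ and $(\ell,h_\ell+\sigma_\ell)$, $1\le\ell\le k$.

If $x$ is supported on $S$, then $f_{\ell,v_\ell}=0$. The equations then determine $\alpha_k,\dots,\alpha_1$ in turn, next all $f_{\ell,v}$, and finally $x$. The same holds for the homogeneous equations, so $E_S$ is invertible.

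For the solution of (4) we get $|\alpha_\ell|<2w$, so $f_{\ell,v}$ differs from $v_\ell-v$ by less than $1$. Thus $f_{\ell,v}$ is positive for $v<v_\ell$ and negative for $v>v_\ell$, which gives $x_S>0$.

Using (4) with $v=v_\ell$, we find that on the solution set of $Ex=u$
$$-\alpha_1=\text{const}-\sum_{\ell}\sigma_\ell\,\delta^{\ell-1}f_{\ell,v_\ell}.$$
The right hand side involves no variable of $S$, so it gives the reduced costs. Call group $\ell$ *free* if $1\le h_\ell+\sigma_\ell\le w$. Then
$$\bar c_{\ell,h_\ell+\sigma_\ell}=\delta^{\ell-1},\qquad \bar c_{\ell,h_\ell}=\begin{cases}-\delta^{\ell-1},&\text{if group }\ell\text{ is free},\\0,&\text{otherwise.}\end{cases}$$

Apply Lemma 3.1, and multiply the columns of group $\ell$ by $(2/\delta)^{\ell-1}$. For small $\varepsilon$, as long as a free group exists, the hole of the last free group $\ell$ enters. The only removable index is $(\ell,h_\ell+\sigma_\ell)$.

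Start with all $h_\ell=1$, and let $M_\ell$ count the moves of $h_\ell$ until no group is free. Clearly $M_1=w-1$. When $h_\ell$ moves and $\ell<k$, group $\ell+1$ is not free, and the move reverses $\sigma_{\ell+1}$. Hence $h_{\ell+1}$ then makes $w-1$ moves before any earlier group moves again. So $M_{\ell+1}\ge(w-1)M_\ell$, and $M_k\ge(w-1)^k$. $\square$

In this example, too, almost all bases of the matrix are visited, provided that $k=o(\sqrt n)$.

To cover the other half of the parameter range we add an example of small rank. Here the algorithm simply follows the simplex method. (For long monotone paths in programs with few equations, see [10] and its references.)

**Proposition 3.2.** *Let $d,s\ge1$. There is an input with $n=d(2s+2)+1$ and $r=d+1$ for which, from a suitable basis, the algorithm makes at least $s^d$ initial steps with a unique entering and a unique removable index.*

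*Proof.* Put $w:=2s+2$, $\kappa_j:=16^j/(2\cdot4^w)$ and $\varphi_j(\theta):=4^j-\kappa_j\theta$. Let $I_j:=[4^j/2,\,4^j]$. For $\theta\in I_i$ we have
$$\varphi_j(\theta)\in I_j\ \text{ if } i+j\le w,\qquad\varphi_j(\theta)\le0\ \text{ if }i+j>w.\tag{5}$$

For $1\le\ell\le d$ and $1\le j\le w$, column $(\ell,j)$ of $E$ is $e_\ell+\kappa_je_{\ell-1}$, where $e_0=0$, and its cost is $-4^j$. One further column is zero and has cost $1$. Let $C:=c^T$ and $u_\ell:=4^{w(d-\ell)}$.

For $S=\{(1,j_1),\dots,(d,j_d)\}$ the matrix $E_S$ is unit triangular. Back substitution gives $E_S^{-1}u>0$, since $\kappa_j\le4^w/2$. The reduced costs are
$$\bar c_{\ell,j}=\theta_\ell-\varphi_j(\theta_{\ell-1}),\qquad\text{where }\theta_0:=0,\ \ \theta_\ell:=\varphi_{j_\ell}(\theta_{\ell-1}).$$
A set $S\cup\{i\}$ is a basis of $A$ whenever $\bar c_i\neq0$.

Consider a basis $S\cup\{i\}$ with $\bar c_i>0$. By Lemma 3.1, if an index $(\ell,j)$ with negative reduced cost enters, then $i$ is the only removable index. The new basis has the same form, with $j$ in place of $j_\ell$ and the old $(\ell,j_\ell)$ in the role of $i$.

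Scale the columns by distinct powers of a large number so that, among the negative reduced costs, the one with largest $\ell$ and then smallest $j$ is chosen. Start with all $j_\ell=1$, and with the further column as $i$.

Call a move of $j_\ell$ *good* if it takes $\theta_\ell$ from $I_a$ to $I_{a+1}$ for some $1\le a\le s$. The index $j_1$ runs through $1,2,\dots,w$, so it makes $s$ good moves.

Just before a good move of $j_\ell$, where $\ell<d$, the index $j_{\ell+1}$ maximizes $\varphi_j(\theta_\ell)$, so it equals $w-a$ by (5). After the move $\varphi_{w-a}(\theta_\ell)\le0$, while $\varphi_j(\theta_\ell)\in I_j$ for $j\le s+1$. Hence $j_{\ell+1}$ takes the values $1,2,\dots,s+1$ before any of $j_1,\dots,j_\ell$ changes. This gives $s$ good moves of $j_{\ell+1}$, and the bound follows by induction. $\square$

Combining the two examples, we obtain

**Theorem 3.1.** *Let $2\le r<n$ and $\mu:=\min\{r-1,n-r\}$. There are a matrix with $n$ columns and rank $r$, a vector $y$ and a starting basis such that at least*
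$$22^{-\mu}\binom{n-1}{r-1}$$
*bases are visited, whichever removable index leaves in each step. In particular, $N(n,r)=\Theta(n^{r-1})$ for fixed $r$.*

*Proof.* Appending a zero column raises the corank by one. Appending a new row and the corresponding unit column, with new coordinate $1$ in $y$, raises the rank and preserves the corank. Neither operation affects the exchanges, so smaller examples can be padded.

Let $\nu:=(n-1)/\mu$, and suppose first that $\nu\ge8$. If $\mu=k$, use Proposition 3.1 with $w-1=\lfloor r/k\rfloor-2\ge\nu/2$. If $\mu=r-1$, use Proposition 3.2 with $s=\lfloor\nu/2\rfloor-1\ge\nu/4$. Hence at least $(\nu/8)^\mu$ bases are visited, and this is trivially true for $\nu<8$ as well.

It remains to note that $\binom{n-1}{r-1}=\binom{n-1}{\mu}\le(e\nu)^\mu$ and $8e<22$. The last assertion follows by combining this with part a) of Theorem 1.1. $\square$

## 4 Remarks on the data of the examples

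The constructions use small parameters and columns of very different lengths. We show here that the numbers need not be long, and that normalizing the columns is no remedy.

**Proposition 4.1.** *The inputs in Theorems 1.1 and 3.1 can be chosen rational, with encoding length polynomial in $n$.*

*Proof.* In Section 2 the parameters $\eta,\varepsilon,\tau$ are fixed one after the other. In Section 3 the only small parameter is $\varepsilon$. The large number in Proposition 3.2 only has to exceed the ratios of the absolute values of nonzero reduced costs, and these have polynomial length.

Each requirement on a small parameter is a strict inequality, attached to one basis, that holds for all sufficiently small positive values. By Cramer's rule it is a sign condition on integer polynomials in that parameter. Once the earlier parameters have polynomial length, the coefficients are bounded by some $K=2^{n^{O(1)}}$, uniformly over the bases. Such a nonzero polynomial has no root in $(0,1/(K+1))$, so the value $1/(K+2)$ meets all requirements. $\square$

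**Proposition 4.2.** *Every run on a matrix with $n$ columns and rank $r$ is reproduced on a real matrix with $n+1$ columns of unit length and rank $r+1$.*

*Proof.* For small $\gamma>0$ let
$$a_j':=\Big(\gamma a_j,\sqrt{1-\gamma^2\|a_j\|^2}\Big),\qquad a_0':=(0,-1),\qquad y':=(y,-1).$$
The set $B\cup\{0\}$ is a basis exactly when $B$ is one. The corresponding projection is $(Ax,-1)$, and $a_0'$ has a positive coefficient in it. Thus $0$ is never removable, and $z_j'=\gamma z_j$ for $j\ge1$. $\square$

We leave the following questions open.

- Does $N(n,r)=(1-o(1))\binom nr$ hold whenever $n-r=o(n)$? By part a) of Theorem 1.1 no wider range is possible.
- Can all but a vanishing fraction of the $\binom nr$ sets be visited, for fixed corank $k\ge2$, with only one removable index in each step?

## 5 Conclusion

We have bounded the number of small complementarity problems solved by Ujvári's algorithm from both sides. The bounds agree asymptotically when the corank is $o(n^{1/3})$, and in this range the algorithm can be as slow as trying every set of $r$ columns. They agree up to a constant factor when the rank or the corank is fixed, and then no other choice of a removable leaving vector improves the order of the worst case.

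## References

[1] Amenta, N. and Ziegler, G. M. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223: 57–90, 1999.

[2] De Loera, J. A., Haddock, J., and Rademacher, L. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing*, 49: 138–169, 2020.

[3] Disser, Y. and Mosis, N. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.

[4] Fathi, Y. Computational complexity of LCPs associated with positive definite symmetric matrices. *Mathematical Programming*, 17: 335–344, 1979.

[5] Frankl, P. An extremal problem for two families of sets. *European Journal of Combinatorics*, 3: 125–127, 1982.

[6] Kalai, G. Intersection patterns of convex sets. *Israel Journal of Mathematics*, 48: 161–174, 1984.

[7] Klee, V. and Minty, G. J. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, New York, 1972.

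[8] McMullen, P. The maximum numbers of faces of a convex polytope. *Mathematika*, 17: 179–184, 1970.

[9] Murty, K. G. Computational complexity of complementary pivot methods. *Mathematical Programming Study*, 7: 61–73, 1978.

[10] Pfeifle, J. and Ziegler, G. M. On the monotone upper bound problem. *Experimental Mathematics*, 13: 1–11, 2004.

[11] Ujvári, M. On the projection onto a finitely generated cone. *Acta Cybernetica*, 22: 657–672, 2016.
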